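# A Myersonian Foundation for Constant Function Market Makers: Worst-Case Optimality under an Unknown Update Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Most automated market makers (AMMs) are constant function market makers (CFMMs): they quote along a bonding curve and add a fee. Optimal auction theory has recommended something else. Milionis, Moallemi and Roughgarden showed that a monopolist liquidity provider (LP) who knows how to update its beliefs should post an all-or-nothing bid and ask. We study an LP who does not know the update rule and maximizes worst-case expected profit over a fixed or geometric horizon. Risk-neutral traders each trade once, for at most one unit. Their estimates are scattered around an unobserved center according to a known, positive, log-concave density. The LP knows the distribution of the asset's bounded final value, but not its relation to the order flow.

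We prove that, among all dynamic incentive-compatible mechanisms that settle trades immediately, an optimum exists and *every optimum is a CFMM* with a fee given by Myerson's virtual values. In a least favorable environment, a Bayesian LP who knows the update rule does no better.

With symmetric noise, familiar curves appear. A known mean and variance give a linear demand curve, below a sharp no-trade threshold. A binary asset gives the dynamic pm-AMM in the limit of a long fixed horizon. If orders are uncapped, and the LP maximizes worst-case expected log wealth from reserves balanced at the known geometric mean price, the unique optimum is the constant product curve with an explicit fee. Finally, with any number of assets and without log-concavity, CFMMs come arbitrarily close to the optimal profit guarantee.

## 1 Introduction

### 1.1 Bonding Curves and Update Rules

A market maker must decide how its quotes respond to the orders it receives. A CFMM such as Uniswap uses a very restrictive rule: it remembers its reserves and nothing else. It does not estimate how well informed its traders are, and it learns nothing from a trader who declines to trade.

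Milionis, Moallemi and Roughgarden [22] asked what an LP would choose if every incentive-compatible mechanism were available. Their LP has a price estimate $p_0$, receives a report $\hat p$, and revises its estimate by a known *update rule* $\pi(p_0,\hat p)$. The optimal mechanism sells the maximum quantity above one price, buys the maximum below another, and does nothing in between. Its next quotes depend on the report even if no trade took place. Smooth bonding curves play no part in this solution.

The update rule is a demanding input, because it specifies how much each order reveals about a value that the LP cannot yet see. This paper asks which mechanism guarantees the most profit when that rule is unknown. The mechanism may use the whole history of reports, so Bayesian filters and no-regret learners are among the candidates. The answer is a CFMM with a fee.

### 1.2 The "Known Volatility" Case and an Overview of the General Case

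Suppose that $N$ traders arrive. Trader $t$ values the asset at $\hat p_t=m_t+b_t$, where the center $m_t$ is hidden and $b_t$ has the Laplace density $e^{-|b|/\eta}/(2\eta)$. About the final value $V$, the LP knows only that its mean is $p_0$ and its variance is at most $\sigma^2N$.

Consider a pool whose marginal price, after net sales of $q$ units, is $p_0+\Delta q$, and which charges a fee of $\eta$ per unit. Before fees, this pool loses at most $(V-p_0)^2/(2\Delta)$, whatever the sequence of trades. Its expected fee income is smallest when traders are centered on its own price. These two facts give a profit guarantee that makes no reference to an update rule.

We show that if $0<\sigma^2<2\eta^2/e$, then for the right slope $\Delta$ this pool has a strictly better guarantee than any other mechanism, up to changes on null sets. If $\sigma^2\ge 2\eta^2/e$, no mechanism guarantees a positive profit.

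The general results are as follows. They assume a fixed or geometric horizon and a positive log-concave noise density.

**Informal Theorem 1.** *Suppose that orders are capped at one unit and that the LP knows the distribution of a bounded final value. A mechanism maximizing worst-case expected profit exists, and every such mechanism is a CFMM with a Myersonian fee. With a geometric horizon, neither the curve nor the fee schedule depends on time.*

**Informal Theorem 2.** *Suppose that the noise is symmetric in log prices, orders are uncapped, and reserves must stay nonnegative. Suppose also that the LP knows only the geometric mean of the final value, and starts with reserves balanced at that price. The unique mechanism maximizing worst-case expected log wealth is the constant product market maker with an explicit, reinvested fee. For Laplace noise the fee is a constant proportion.*

The formal statements are Theorems 3.6 and 5.1. Section 4 solves the known-volatility case and finds the optimal curve for long horizons. Section 6 treats many assets.

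The proof of the first result has two main ingredients. Optimal transport duality converts worst-case adverse selection into a convex cost of final inventory. A single-crossing argument then shows that a Myersonian menu earns its *smallest* expected fee when buying and selling are balanced. A pool priced for balanced flow therefore has no need to know the center.

### 1.3 Related Work

**Auctions.** We use the virtual values of Myerson [25] in the two-sided form of [22], and nonlinear pricing as in Mussa and Rosen [24]. Pairing a max-min mechanism with a least favorable information structure follows Brooks and Du [7], who study static common-value auctions. Curry, Fan and Parkes [9] extend [22] to several assets, with one trader and a known update rule.

**AMMs.** Axiomatic work derives cost functions and CFMMs from requirements that include path independence [1, 13]. Here the dependence on inventory alone is a consequence of optimality. The conjugacy between a curve and its payoff is standard [1, 3]. Goyal et al. [14] optimize the curve, and Evans, Angeris and Chitra [11] the fee, within the class of CFMMs. Moallemi and Robinson derived the pm-AMM from a requirement of uniform losses, and with Zhu they prove a minimax property of uniform losses among pool value functions [23]. Our comparison class consists of all dynamic mechanisms.

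**Market microstructure.** Our recursion for the curve is an inventory problem in the tradition of [2, 16], but the LP is risk neutral and the inventory cost is a dual variable. Herdegen, Muhle-Karbe and Stebegg [15] study price schedules under known adverse selection and given inventory costs. Hörner, Lovo and Tomala [17] study belief-free equilibria among competing dealers.

Prices that are monotone functions of cumulative order flow appear in Kyle's competitive model [18, 4], whose connection with optimal transport is developed in [5]. The closest precedent for our adverse selection term and its Gaussian limit is De Meyer's work on repeated trading games with an informed player [10].

**Sequential market-making.** Nadkarni, Kulkarni and Viswanath [26] derive adaptive zero-profit curves by filtering traders' reports. Computing a minimax strategy backward from a terminal potential is a familiar method in online learning [8, 20]. In our problem the learner also designs the menu that generates its observations and its revenue.

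## 2 Dynamic automated market makers

There is a risky asset and a numéraire. Traders $t=1,\dots,\tau$ arrive in turn, and each trades once. The horizon is either **fixed**, with $\tau=T$, or **geometric**, with $\Pr(\tau=t)=\delta(1-\delta)^{t-1}$ for some $\delta\in(0,1)$. Write
$$N=\mathbb E\tau,\qquad S_t=\Pr(\tau\ge t),\qquad \delta_t=\Pr(\tau=t\mid\tau\ge t).$$
Only rounds with $S_t>0$ are considered.

**Trading.** A *mechanism* $M$ consists of Borel functions $x_t\in[-1,1]$ and $y_t\in\mathbb R$ of the reports $\hat p_1,\dots,\hat p_t$. Trader $t$ receives $x_t$ units and pays $y_t$. We require incentive compatibility (IC) and individual rationality (IR): for every history $h$ and all $p,p'$,
$$p\,x_t(h,p)-y_t(h,p)\ \ge\ \max\{0,\ p\,x_t(h,p')-y_t(h,p')\}.$$
A one-round IC and IR pair $(x,y)$ is called a *menu*. Its utility function $u(p)=px(p)-y(p)$ is nonnegative and convex, with $u'=x$ almost everywhere.

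Net sales are $q_t=x_1+\dots+x_t$, and $Q=q_\tau$. We identify two mechanisms if, in every round, they agree for Lebesgue-almost every sequence of reports. All uniqueness statements have this meaning.

**Definition 2.1 (CFMM with fees).** A mechanism is a *CFMM with fees* if its menu in round $t$ depends on the history only through $q_{t-1}$, and there are convex functions $W_t$ such that
$$\mathrm{fee}_t:=y_t-\big[W_t(q_t)-W_t(q_{t-1})\big]\ \ge\ 0 .$$
It is *static* if the curve and the menus do not otherwise depend on $t$.

In terms of the reserves $(X,Y)$, the bonding function is $Y-W_t(X_0-X)$, and the marginal price is $W_t'(q)$. In a static CFMM with fees, no sequence of trades that restores the inventory can extract money from the pool.

## 3 Optimal liquidity provision with an unknown update rule

### 3.1 Worst-case model for the optimal mechanism

**Assumption 3.1.** The noise density $f$ is positive and log-concave on $\mathbb R$. The distribution $\mu$ of the final value is supported in a compact interval $K\subseteq[-\kappa,\kappa]$.

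An **environment** consists of a filtration $(\mathcal F_t)$ independent of $\tau$, estimates $\hat p_t=m_t+b_t$, and a final value $V$, such that:

- $m_t$ is $\mathcal F_{t-1}$-measurable, and $\sum_tS_t\,\mathbb E|m_t|<\infty$;
- $b_t$ is $\mathcal F_t$-measurable, is independent of $\mathcal F_{t-1}$, and has density $f$;
- $V$ has distribution $\mu$, and may depend on everything else in any way.

Pure noise trading is the case of constant $m_t$ and independent $V$. Traders who observe $V$ with error correspond to $m_t=V$. Every environment induces an update rule
$$\pi_t=\mathbb E[V\mid\hat p_1,\dots,\hat p_t,\ \tau\ge t].$$

The LP knows $f$, $\mu$ and the law of $\tau$, but not the environment. The **guarantee** of a mechanism and the optimal guarantee are
$$\Gamma(M)=\inf_{\text{environments}}\mathbb E\Big[\sum_{t\le\tau}y_t-VQ\Big],\qquad G=\sup_M\Gamma(M).$$
IR gives $y_t\le|\hat p_t|$, so the expectation exists in $[-\infty,\infty)$. Randomization would not raise $G$, because averaging over a mechanism's coins preserves IC, IR and expected profit.

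### 3.2 Virtual values and the fee schedule

Let $F$ be the distribution function of the noise and $\bar F=1-F$. Define
$$J_+(b)=b-\frac{\bar F(b)}{f(b)},\qquad J_-(b)=b+\frac{F(b)}{f(b)},\qquad r(b,x)=x^+J_+(b)-x^-J_-(b).$$
By log-concavity, $\bar F/f$ is non-increasing and $F/f$ is non-decreasing. Hence $J_\pm$ are continuous increasing bijections of $\mathbb R$, with $J_+(b)<b<J_-(b)$. The function $r$ is concave in $x$, and $r\le|b|$ for $|x|\le1$.

The first lemma is the virtual welfare identity of [22], with the normalization left free.

**Lemma 3.2.** *For every menu and every center $m$, writing $x=x(m+b)$,*
$$\mathbb E\,y(m+b)=\mathbb E[mx+r(b,x)]-\inf u .$$

*Proof.* Convexity gives $u(p)-\inf u=\int_{-\infty}^px^++\int_p^\infty x^-$. By Tonelli's theorem,
$$\mathbb Eu(m+b)-\inf u=\mathbb E\big[x^+\bar F(b)/f(b)+x^-F(b)/f(b)\big].$$
Now substitute $y=px-u$. ∎

Let $\psi(b,z)=\max_{|x|\le1}\{r(b,x)+zx\}$. In an environment whose centers are functions of past reports, the lemma shows that every mechanism satisfies
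$$\mathbb E[\text{Profit}]\le\sum_tS_t\,\mathbb E\,\psi(b_t,m_t-\pi_t).\tag{1}$$
Equality requires that, almost surely, each $x_t$ attains the maximum and each menu has $\inf u=0$.

**The Myersonian menu.** Fix a convex $W:\mathbb R\to\mathbb R$, an inventory $q$ and a center $m$. Let $w(s)=W'(q+s)$, using the right derivative. Price the $s$-th unit of an order at
$$a(s)=\begin{cases}m+J_+^{-1}(w(s)-m),&0<s\le1,\\ m+J_-^{-1}(w(s)-m),&-1\le s<0,\end{cases}\tag{2}$$
and charge $\int_0^xa(s)\,ds$ for the quantity $x$.

We have $a>w$ for $s>0$ and $a<w$ for $s<0$. Thus $a$ is non-decreasing, there is a no-trade gap around $w(0)$, and the fee $\int_0^x(a-w)$ is nonnegative. Because of the gap, $\inf u=0$. A trader with estimate $p$ optimally takes
$$\xi(p)=\big|\{s\in(0,1):a(s)<p\}\big|-\big|\{s\in(-1,0):a(s)>p\}\big|,$$
where $|\cdot|$ is Lebesgue measure. With $\alpha=a-m$, the expected flow is
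$$\mathbb E\,\xi(m+b)=\int_0^1\bar F(\alpha(s))\,ds-\int_{-1}^0F(\alpha(s))\,ds .\tag{3}$$

As $m$ varies in (2), the quantity (3) increases continuously and strictly from $-1$ to $1$. Call its zero the **balanced center** $m(W,q)$, and call the corresponding menu the **balanced menu**. Since (3) is a decreasing function of $w-m$, the balanced center is non-decreasing in $q$. For the same reason it is uniformly bounded when the slopes of $W$ lie in $K$.

Let $R(W,q)$ be the expected fee of the balanced menu at its own center, and put
$$\mathcal BW(q)=W(q)-R(W,q).$$

**Lemma 3.3 (Balanced flow is the worst case).** *Let $m=m(W,q)$.*

*(a) For every measurable $x(b)\in[-1,1]$,*
$$\mathbb E[mx+r(b,x)-W(q+x)]\le-\mathcal BW(q),$$
*with equality if and only if $x=\xi(m+b)$ almost surely.*

*(b) For every $d\in\mathbb R$, the balanced menu collects an expected fee of at least $R(W,q)$ from a trader with estimate $m+d+b$.*

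*Proof.* (a) The integrand is concave in $x$. Its slope at $s$ is $m+J_+(b)-w(s)$ for $s>0$ and $m+J_-(b)-w(s)$ for $s<0$. By (2), this slope has the sign of $m+b-a(s)$, so $\xi(m+b)$ is a maximizer. It is the only maximizer unless $a=m+b$ on an interval, which happens for at most countably many $b$. By Lemma 3.2, the expected maximum is $R(W,q)-W(q)$.

(b) The fee on unit $s$ is $\bar F(\alpha)/f(\alpha)$ for $s>0$ and $F(\alpha)/f(\alpha)$ for $s<0$. The expected fee is therefore
$$E(d)=\int_0^1\frac{\bar F(\alpha)}{f(\alpha)}\bar F(\alpha-d)\,ds+\int_{-1}^0\frac{F(\alpha)}{f(\alpha)}F(\alpha-d)\,ds .$$
Put $\ell_d(z)=f(z-d)/f(z)$. Since $\alpha$ is bounded, we may differentiate:
$$E'(d)=\int_0^1\bar F(\alpha)\,\ell_d(\alpha)\,ds-\int_{-1}^0F(\alpha)\,\ell_d(\alpha)\,ds .$$
For $d>0$, log-concavity makes $\ell_d$ non-decreasing. Also, $\alpha>w(0)-m$ in the first integral and $\alpha<w(0)-m$ in the second. So $E'(d)$ is at least $\ell_d(w(0)-m)$ times the expected flow (3), which is zero. For $d<0$ the inequalities reverse. Hence $E(d)\ge E(0)=R(W,q)$. ∎

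Because the balanced flow has mean zero, part (a) gives
$$-\mathcal BW(q)=\max_{x(\cdot):\ \mathbb Ex=0}\ \mathbb E[r(b,x)-W(q+x)].\tag{4}$$

Let $\mathcal W$ be the set of convex functions on $\mathbb R$ with slopes in $K$. The objective in (4) is jointly concave in $(q,x(\cdot))$, and for each $x(\cdot)$ its slopes in $q$ lie in $-K$. Hence $\mathcal B$ maps $\mathcal W$ into itself. Formula (4) also shows that $\mathcal B$ is non-expansive in the supremum distance and, by Jensen's inequality, that $0\le R\le\mathbb E|b|$.

### 3.3 Derivation of the optimal bonding curve

Given a *terminal cost* $C\in\mathcal W$, define curves by
$$W_t=\delta_tC+(1-\delta_t)\,\mathcal BW_{t+1}.\tag{5}$$
For a fixed horizon this is a backward recursion from $W_T=C$. For a geometric horizon, every $W_t$ is the fixed point of $W\mapsto\delta C+(1-\delta)\mathcal BW$. This map is a contraction on the complete space $\{W\in\mathcal W:W-C\text{ is bounded}\}$.

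Let $M_C$ be the mechanism that offers the balanced menu for $(W_t,q_{t-1})$ in round $t$. It is a CFMM with fees, and it is static when the horizon is geometric. With $C^*(v)=\sup_q\{vq-C(q)\}$, define
$$\gamma(C)=-\mathcal BW_1(0)-\int C^*d\mu .$$

For any mechanism and environment, $\mathbb EC(Q)=\sum_tS_t\delta_t\,\mathbb EC(q_t)$. Substituting (5) and using $S_{t+1}=S_t(1-\delta_t)$ gives
$$\mathbb E\Big[\sum_{t\le\tau}y_t-C(Q)\Big]=-\mathcal BW_1(0)+\sum_tS_t\,\mathbb E\big[y_t-W_t(q_t)+\mathcal BW_t(q_{t-1})\big].\tag{6}$$
The rearrangement is valid because the curves are Lipschitz, $|q_t|\le t$, and $\sum_ttS_t<\infty$.

**Proposition 3.4.** $\Gamma(M_C)\ge\gamma(C)$.

*Proof.* For $M_C$, the bracket in (6) equals $\mathrm{fee}_t-R(W_t,q_{t-1})$. Its expectation given $\mathcal F_{t-1}$ is nonnegative by Lemma 3.3(b). Finally, $VQ\le C(Q)+C^*(V)$. ∎

For the converse we use two classical results.

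*Kantorovich duality* [27, Theorem 5.10]. For integrable $Q$, let $\mathrm{AS}(Q)$ be the maximum of $\mathbb E[VQ]$ over couplings of $Q$ with $V\sim\mu$. This is the worst-case cost of adverse selection. Then
$$\mathrm{AS}(Q)=\min_{C\in\mathcal W}\Big\{\mathbb EC(Q)+\int C^*d\mu\Big\}.\tag{7}$$
The same holds in $\mathbb R^n$ for compact convex $K$, with subgradients in place of slopes.

*Fan's minimax theorem* [12]. Let $\mathcal L(c,e)$ be real-valued, and concave and upper semicontinuous in $c$ on a compact convex set. Suppose that the functions $\mathcal L(\cdot,e)$ form a convex family. Then $\max_c\inf_e\mathcal L=\inf_e\max_c\mathcal L$.

**Lemma 3.5 (Every mechanism has a terminal cost).** *If $\Gamma(M)>-\infty$, there is a $C\in\mathcal W$ such that, in every environment,*
$$\mathbb E\Big[\sum_{t\le\tau}y_t-C(Q)\Big]-\int C^*d\mu\ \ge\ \Gamma(M).$$

*Proof.* Call the left side $\mathcal L(C,e)$, where $e$ is the environment. Changing the coupling of $V$ with the other variables produces another environment. So (7) gives $\max_C\mathcal L(C,e)\ge\Gamma(M)$ for each $e$.

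Normalize $C(0)=0$, so that $C^*\ge0$. Since $\mathbb E|Q|\le N$, the maximum is attained in
$$\mathcal C=\Big\{C\in\mathcal W:\ C(0)=0,\ \int C^*d\mu\le2\kappa N\Big\}.$$
Under locally uniform convergence, $\mathbb EC(Q)$ is continuous by dominated convergence, and $\int C^*d\mu$ is lower semicontinuous by Fatou's lemma. The latter is also convex in $C$. Hence $\mathcal C$ is convex, and compact by the Arzelà–Ascoli theorem, and $\mathcal L(\cdot,e)$ is finite, concave and upper semicontinuous on it.

A mixture of two environments is an environment, with the coin included in $\mathcal F_0$. Fan's theorem now gives the result. ∎

Let $\mathcal X$ be the set of *balanced flows*: sequences $x_t(b_1,\dots,b_t)\in[-1,1]$ with $\mathbb E[x_t\mid b_1,\dots,b_{t-1}]=0$. Put
$$\mathrm{Rev}(x)=\sum_tS_t\,\mathbb E\,r(b_t,x_t),\qquad Q^x=\sum_{t\le\tau}x_t .$$
Identity (6) also holds with $r(b_t,x_t)$ in place of $y_t$. Together with (4), it yields
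$$\max_{x\in\mathcal X}\{\mathrm{Rev}(x)-\mathbb EC(Q^x)\}=-\mathcal BW_1(0).\tag{8}$$

**Theorem 3.6 (Optimal mechanisms are CFMMs).** *Under Assumption 3.1, with a fixed or geometric horizon:*

1. *The optimal guarantee is*
$$G=\max_{C\in\mathcal W}\gamma(C)=\max_{x\in\mathcal X}\{\mathrm{Rev}(x)-\mathrm{AS}(Q^x)\}.$$
2. *A mechanism is optimal if and only if it equals $M_C$ for some maximizer $C$ of $\gamma$.*
3. *There is an environment, with centers determined by past reports, in which no mechanism earns more than $G$.*

*Proof.* **Step 1: a saddle point.** Consider the payoff
$$\mathcal H(x,V)=\mathrm{Rev}(x)-\mathbb E[VQ^x],$$
where $x\in\mathcal X$ and $V$ ranges over couplings of $\mu$ with $(\tau,b_1,b_2,\dots)$. A flow with $\mathrm{Rev}(x)<-\kappa N$ does worse than the zero flow against every $V$, so such flows may be discarded.

Use the Hilbert norm $(\sum_tS_t\mathbb Ex_t^2)^{1/2}$. The function $\mathrm{Rev}$ is concave, and is upper semicontinuous by Fatou's lemma, so it is weakly upper semicontinuous. The remaining flows thus form a weakly compact convex set.

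The couplings form a convex set that is compact under weak convergence. The payoff is continuous in the coupling, because $V$ is bounded and $Q^x$ can be approximated in $L^1$ by bounded continuous functions of $(\tau,b_1,b_2,\dots)$, whose law is fixed. Fan's theorem and this compactness give a saddle point $(x^*,V^*)$. Its value is
$$h=\max_{x\in\mathcal X}\{\mathrm{Rev}(x)-\mathrm{AS}(Q^x)\}.$$

**Step 2: a CFMM guarantees $h$.** Let $C$ attain (7) for $Q^{x^*}$. By (8) and Proposition 3.4,
$$h=\mathrm{Rev}(x^*)-\mathbb EC(Q^{x^*})-\int C^*d\mu\le\gamma(C)\le\Gamma(M_C)\le G .$$

**Step 3: a least favorable environment.** Let $\pi_t=\mathbb E[V^*\mid b_1,\dots,b_t,\ \tau\ge t]\in K$. Given $b_1,\dots,b_{t-1}$, consider the finite convex function
$$m\mapsto\mathbb E_{b_t}\,\psi(b_t,m-\pi_t).$$
Its left and right derivatives are the expectations of the smallest and largest maximizers in the definition of $\psi$. They tend to $\pm1$ as $m\to\pm\infty$, uniformly over histories. Its least minimizer $m_t$ is therefore a bounded Borel function of the past.

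At $m_t$, some convex combination of the smallest and largest maximizers has conditional mean zero, and it is still a maximizer. These combinations define a flow $x'\in\mathcal X$.

Now take the environment with centers $m_t$ and value $V^*$. By (1), every mechanism earns at most $\mathcal H(x',V^*)\le h$ there. Hence $G=h$. This proves parts 1 and 3, and shows that $M_C$ is optimal whenever $C$ maximizes $\gamma$.

**Step 4: necessity.** Let $M$ be optimal and take $C$ from Lemma 3.5. Consider an environment with $m_t=m(W_t,q_{t-1})$, where $q_{t-1}$ is the inventory of $M$ itself. These centers are bounded.

By Lemmas 3.2 and 3.3(a), each bracket in (6) has nonpositive conditional expectation. Therefore
$$G=\Gamma(M)\le\gamma(C)\le G,$$
and all these conditional expectations vanish almost surely. By the equality cases of the two lemmas, $M$ almost surely uses the allocation of the balanced menu and has $\inf u=0$. Its payments then agree with those of the balanced menu too.

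In this environment $(\hat p_1,\dots,\hat p_t)$ has a positive density on $\mathbb R^t$. Induction on $t$ gives $M=M_C$. ∎

An optimal mechanism thus discards everything in the reports except the net quantity traded. By part 3, the guarantee would not improve if the LP were told the environment, and hence the update rule, before choosing its mechanism.

## 4 Two important special cases: known volatility and long horizons

In this section $f$ is positive, log-concave and symmetric. Put
$$\bar b=J_+^{-1}(0)>0,\qquad\varphi=J_+(|b|)^+,\qquad\theta=\Pr(|b|>\bar b).$$
Here $\bar b$ is the monopoly half-spread under pure noise trading [22]. The corresponding profit per trader is $\mathbb E\varphi=\bar b\theta$.

### 4.1 Known volatility and the linear demand curve

Replace the requirement $V\sim\mu$ by $\mathbb EV=p_0$ and $\operatorname{Var}V\le\sigma^2N$, where $\sigma>0$.

**Theorem 4.1.** *If $\sigma^2\ge\mathbb E\varphi^2$, the optimal guarantee is zero. Otherwise, let $\Delta>0$ solve $\mathbb E\min(\varphi,\Delta)^2=\sigma^2$. The optimal guarantee is $N\,\mathbb E(\varphi-\Delta)^+$. The unique optimal mechanism is the static CFMM that offers the balanced menus of $W(q)=p_0q+\Delta q^2/2$.*

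*Proof.* Suppose $\sigma^2<\mathbb E\varphi^2$. By symmetry, the balanced center is $p_0+\Delta q$ and the balanced flow is $x^*=\operatorname{sign}(b)\min(1,\varphi/\Delta)$. By (4),
$$R=\mathbb E\big[\varphi|x^*|-\Delta(x^*)^2/2\big]=\mathbb E(\varphi-\Delta)^++\frac{\sigma^2}{2\Delta}.$$
The pool's profit is $\sum_t\mathrm{fee}_t+W(Q)-VQ$, and $W(Q)-VQ\ge-(V-p_0)^2/(2\Delta)$. Lemma 3.3(b) gives the stated guarantee.

For the upper bound, set $\pi_0=p_0$ and
$$\pi_t=\pi_{t-1}+\operatorname{sign}(b_t)\min(\varphi_t,\Delta),\qquad m_t=\pi_{t-1},\qquad V=\pi_\tau.\tag{9}$$
Then $\mathbb EV=p_0$, $\operatorname{Var}V=\sigma^2N$, and $\pi_t$ is the induced update rule. Also $\psi(b_t,m_t-\pi_t)=(\varphi_t-\Delta)^+$, so (1) matches the guarantee. If $\sigma^2\ge\mathbb E\varphi^2$, the same construction with $\Delta=\infty$ bounds profit by zero, which refusing all trades attains.

For uniqueness, run an optimal mechanism in environment (9). Equality in (1) forces $x_t=0$ when $|b_t|<\bar b$, and $x_t=\operatorname{sign}(b_t)$ when $\varphi_t>\Delta$. It also forces $\inf u=0$.

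Moreover, $Q$ must be an affine function of $V$. Otherwise, by the Cauchy–Schwarz inequality, replacing $V$ by $p_0+\sigma\sqrt N\,(Q-\mathbb EQ)/\sqrt{\operatorname{Var}Q}$ would strictly lower the profit. So $\sum_{t\le\tau}(x_t-cx_t^*)$ is almost surely constant for some $c$.

Condition on $\tau=t$. Then $x_t-cx_t^*$ does not depend on $b_t$. It vanishes when $|b_t|<\bar b$, so it vanishes almost surely, and the event $\varphi_t>\Delta$ gives $c=1$. The same argument now applies to round $t-1$, and so on. The payments are determined by $\inf u=0$. ∎

The guarantee per trader is the fee income $R$ minus $\sigma^2/(2\Delta)$, which is the loss-versus-rebalancing of this curve [21]. In this model, no alternative mechanism improves on that difference.

For Laplace noise, $J_+^{-1}(z)=z+\eta$ when $z\ge0$. The fee is then $\eta$ per unit and $\mathbb E\varphi^2=2\eta^2/e$, as stated in Section 1.2.

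**Discussion of the no-trade gap.** The rule (9) meets all four conditions that [22] imposes on update rules. It lies between the prior and the report, is monotone, fixes the prior, and is a martingale. It makes the virtual values of [22] vanish on whole intervals, so a Bayesian LP is indifferent among many mechanisms, including all-or-nothing ones. Only the CFMM keeps the same profit in every other environment.

The gap of this CFMM is $2\bar b$ at every volatility below the threshold. Monopoly power sets the spread, and adverse selection sets the slope of the curve.

### 4.2 Long horizons and the pm-AMM

Return to a fixed distribution $\mu$, and let $N\to\infty$. Put $L=\sqrt{\theta N}$. Let $Z$ be standard normal for fixed horizons, and Laplace with variance one for geometric horizons. Let $\Lambda=F_\mu^{-1}\circ F_Z$ be the non-decreasing map that sends $Z$ to $\mu$.

**Theorem 4.2.** *Under Assumption 3.1 with symmetric $f$,*
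$$G=N\bar b\theta-L\,\mathbb E[Z\Lambda(Z)]+o(L).$$
*For any choice of maximizers of $\gamma$, the marginal prices satisfy, for every $z$,*
$$W_t'(Lz)\longrightarrow\begin{cases}\mathbb E\,\Lambda(z+\sqrt{1-\beta}\,Z)&\text{for fixed horizons with }t/T\to\beta<1,\\ \mathbb E\,\Lambda(z+Z)&\text{for geometric horizons.}\end{cases}$$

*Proof.* The flow $x^\circ(b)=\operatorname{sign}(b)\mathbf 1\{|b|>\bar b\}$ maximizes $r(b,\cdot)$, with value $\varphi$. The two slopes $J_\pm(b)$ of $r(b,\cdot)$ are almost surely nonzero. Split according to whether both exceed a small constant in absolute value. For each $\varepsilon>0$, this gives a constant $c_\varepsilon$ such that every $x(b)\in[-1,1]$ satisfies
$$\mathbb E(x-x^\circ)^2\le\varepsilon^2+c_\varepsilon\,\mathbb E[\varphi-r(b,x)].$$

Let $x\in\mathcal X$ have finite deficit $d=N\bar b\theta-\mathrm{Rev}(x)$, and write $Q^\circ=Q^{x^\circ}$. Orthogonality of martingale differences gives $\mathbb E(Q^x-Q^\circ)^2\le\varepsilon^2N+c_\varepsilon d$. Hence
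$$\kappa\,\mathbb E|Q^x-Q^\circ|-d\le\kappa\varepsilon\sqrt N+\kappa^2c_\varepsilon/4.$$
Uniformly over functionals $\Psi$ that are $\kappa$-Lipschitz in $L^1$, it follows that
$$\sup_{x\in\mathcal X}\{\mathrm{Rev}(x)-\Psi(Q^x)\}=N\bar b\theta-\Psi(Q^\circ)+o(L).\tag{10}$$

By the central limit theorem, $Q^\circ/L$ converges in law to $Z$. In the geometric case this uses the fact that $\tau/N$ tends to an exponential variable. The second moments equal one, so the convergence also holds in Wasserstein-1 distance. Taking $\Psi=\mathrm{AS}$, and using $\mathrm{AS}(Z)=\mathbb E[Z\Lambda(Z)]$, proves the formula for $G$.

Next let $C$ maximize $\gamma$, with $C(0)=0$, and put $c_N(z)=C(Lz)/L$. Apply (10) with $\Psi(Q)=\mathbb EC(Q)$. By (8) and $\gamma(C)=G$,
$$\mathbb Ec_N(Z)+\int c_N^*\,d\mu\longrightarrow\mathbb E[Z\Lambda(Z)].$$
The $c_N$ are uniformly Lipschitz. By Fatou's lemma, every locally uniform limit point $c$ satisfies
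$$\mathbb E[c(Z)+c^*(\Lambda(Z))-Z\Lambda(Z)]\le0.$$
The integrand is nonnegative, so it vanishes, and $c'=\Lambda$ almost everywhere. This identifies $c$, so $c_N\to c$.

Finally, condition on $\tau\ge t$, and apply (8) and (10) to the rounds after $t$ with $\Psi(Q)=\mathbb EC(q+Q)$. Uniformly in $q$,
$$W_t(q)=\mathbb E\Big[C\Big(q+\sum_{t<j\le\tau}x^\circ_j\Big)\ \Big|\ \tau\ge t\Big]-\text{const}_t+o(L).$$
So $(W_t(Lz)-W_t(0))/L$ converges to $\mathbb Ec(z+\sqrt{1-\beta}Z)$ minus its value at $z=0$, where $\beta=0$ in the geometric case. The limit is differentiable and the functions are convex, so the derivatives converge. ∎

**Example: prediction markets.** Let $V\in\{0,1\}$ have mean $p_0\in(0,1)$, and let the horizon be fixed. With $\Phi$ the normal distribution function, the limiting price in the original units is
$$\Phi\left(\frac{q+\sqrt{\theta T}\,\Phi^{-1}(p_0)}{\sqrt{\theta(T-t)}}\right).$$
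This is the price function of the dynamic pm-AMM [23]. We assumed no Gaussian price process, and the theorem also determines the liquidity parameter.

## 5 Growth-optimal liquidity provision and the constant product curve

We now consider an LP with finite capital. Estimates are $\hat p_t=e^{m_t+b_t}$, where $f$ is positive, log-concave and symmetric. Orders are not capped, but the reserves
$$X_t=X_0-q_t,\qquad Y_t=Y_0+y_1+\dots+y_t$$
must stay nonnegative, starting from $X_0,Y_0>0$. The final value is any positive random variable with integrable logarithm and $\mathbb E\log V=\log(Y_0/X_0)$. The LP maximizes the infimum over environments of $\mathbb E\log(X_\tau V+Y_\tau)$. An undefined expectation counts as $-\infty$.

Let $H=\bar F/f$. The role of the virtual value is played by the increasing bijection $z\mapsto z-\operatorname{arsinh}H(z)$. Let $z_0>0$ be its root. For $s>0$, let $\alpha(s)$ be its inverse, and set $\alpha(-s)=-\alpha(s)$. Define
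$$\zeta(s)=\alpha(s)-s,\qquad\omega(s)=\frac1{1+e^{-\zeta(s)}},\qquad k(z)=\operatorname{sign}(z)\big(|z|-\operatorname{arsinh}H(|z|)\big)^+ .$$

**The mechanism $M^\times$.** Orders are executed in infinitesimal slices. Once an order has moved $\log(Y/X)$ by $s$, the next slice trades at the current constant product price $Y/X$ times the fee factor $e^{\zeta(s)}$. All proceeds stay in the pool. Explicitly, an order that moves $\log(Y/X)$ by $k$ leads to
$$X'=X\exp\Big(-\int_0^k(1-\omega)\Big),\qquad Y'=Y\exp\Big(\int_0^k\omega\Big).\tag{11}$$
Without the fee we would have $\omega=1/2$ and $X'Y'=XY$.

The marginal price along (11) is $(Y/X)e^{\alpha(k)}$, which increases in $k$. A trader with $\log(\hat pX/Y)=z$ therefore chooses $k(z)$, and the mechanism is IC and IR.

**Theorem 5.1 (Optimality of the constant product curve).** *In the model of this section, $M^\times$ is the unique optimal mechanism. Its guarantee is $\log(2Y_0)+N\rho$, where*
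$$\rho=\int_0^\infty\tanh\big(\zeta(s)/2\big)\,\bar F(\alpha(s))\,ds>0 .$$

*Proof.* **Step 1: the guarantee.** By (11), a trade raises $\log\sqrt{XY}$ by $\frac12\int_0^{|k|}\tanh(\zeta/2)\ge0$. If the center exceeds $\log(Y/X)$ by $d$, the expected increase is
$$\frac12\int_0^\infty\tanh(\zeta(s)/2)\,\Pr\big(|b+d|>\alpha(s)\big)\,ds .$$
Since $f$ is symmetric and unimodal, this is smallest at $d=0$, where it equals $\rho$. The inequality $XV+Y\ge2\sqrt{XYV}$ gives the guarantee.

**Step 2: shadow prices.** Let $(X_t^*,Y_t^*)$ be the reserves of $M^\times$. Take the environment
$$m_t=\log(Y^*_{t-1}/X^*_{t-1}),\qquad V=Y^*_\tau/X^*_\tau .$$
It is admissible because $k(b)$ is symmetric and integrable. In it, Step 1 holds with equality.

Write $A(b_t)=X^*_{t-1}/X^*_t$ and $B(b_t)=Y^*_{t-1}/Y^*_t$. Then $A=e^kB$, $A(-b)=B(b)$, and $A=B=1$ on $[-z_0,z_0]$. We claim that $\mathbb EA=\mathbb EB=1$, and that for all $z$,
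$$\Psi_+(z):=\mathbb E[(e^zB-A)\mathbf 1_{b>z}]\le0,\qquad\Psi_-(z):=\mathbb E[(A-e^zB)\mathbf 1_{b<z}]\le0.\tag{12}$$

For $z>z_0$, evaluate $\zeta$ and $\omega$ at $k(z)$. Then $k+\zeta=z$ and $H=\sinh\zeta$, so
$$2(1-\omega)H=1-e^{-\zeta},\qquad2\omega(1-\omega)H=2\omega-1.$$
The function
$$U(z)=2(1-\omega)B\bar F=(1-e^{-\zeta})Bf$$
is locally Lipschitz, and almost everywhere
$$(\log U)'=-\omega(\zeta'+k')-1/H=-\omega-1/H.$$
The two identities above give $U'=-Bf$ and $(e^zU)'=-Af$. Also
$$(\log e^zU)'=1-\omega-1/H\le-1/(2H(z_0)),$$
so $e^zU\to0$ as $z\to\infty$. Extending $U$ to $z_0$ by continuity, we obtain
$$\mathbb E[B\mathbf 1_{b>z}]=U(z),\qquad\mathbb E[A\mathbf 1_{b>z}]=e^zU(z)\qquad(z\ge z_0).$$

Since $U(z_0)=2\bar F(z_0)/(1+e^{z_0})$, symmetry gives
$$\mathbb EA=\mathbb EB=(1+e^{z_0})U(z_0)+1-2\bar F(z_0)=1.$$
Symmetry also gives $\Psi_-(z)=e^z\Psi_+(-z)$, so it suffices to bound $\Psi_+$.

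- For $z\ge z_0$, the formulas above give $\Psi_+(z)=0$.
- For $z\le-z_0$, we have $\Psi_+(z)=e^z-1+\Psi_-(z)=e^z-1<0$.
- For $|z|<z_0$,
$$\begin{aligned}\Psi_+(z)&=(e^z-e^{z_0})U(z_0)+(e^z-1)\big(\bar F(z)-\bar F(z_0)\big)\\&=(1+e^z)\big[\tanh(z/2)\bar F(z)-\tanh(z_0/2)\bar F(z_0)\big].\end{aligned}$$

The last expression is negative for $z\le0$. For $0<z<z_0$, the logarithmic derivative of $\tanh(z/2)\bar F(z)$ is $1/\sinh z-1/H(z)>0$, so it is negative there too. This proves (12).

**Step 3: the upper bound.** Every menu for the type $p=e^b$ is a combination of posted offers. Indeed, $u(p)=\inf u+\int_0^px^++\int_p^\infty x^-$. So there are constants $c_0,c_1\ge0$ and measures $\lambda_\pm$ on $(0,\infty)$ such that, for almost every $p$,
$$x=c_1+\lambda_+((0,p))-\lambda_-((p,\infty)),\qquad y=-c_0+\int_{(0,p)}v\,d\lambda_+-\int_{(p,\infty)}v\,d\lambda_- .$$
The reserve constraints make the total mass of $\lambda_+$ and the integral $\int v\,d\lambda_-$ finite. The negative terms in $By-Ax$ are thus integrable, and Tonelli's theorem with (12) gives
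$$\mathbb E[By-Ax]=-c_0-c_1+\int\Psi_+(\log v)\,d\lambda_++\int\Psi_-(\log v)\,d\lambda_-\le0 .$$

For any mechanism, let $\Theta_t=X_t/X^*_t+Y_t/Y^*_t$. Then
$$\Theta_t=A\frac{X_{t-1}}{X^*_{t-1}}+B\frac{Y_{t-1}}{Y^*_{t-1}}+\frac{Be^{-m_t}y_t-Ax_t}{X^*_{t-1}} .$$
The pair $(x_t,e^{-m_t}y_t)$ is a menu for the type $e^{b_t}$. Hence $\Theta$ is a nonnegative supermartingale with $\Theta_0=2$.

The mechanism's final wealth is $\Theta_\tau/2$ times that of $M^\times$. Jensen's inequality gives $\mathbb E\log(\Theta_\tau/2)\le0$, which proves optimality. This last step is the classical ratio test for log-optimality [6, 19].

**Step 4: uniqueness.** For an optimal mechanism, equality in Jensen's inequality gives $\Theta_\tau=2$ almost surely. The supermartingale property then gives $\Theta_t=2$ for every $t$.

Suppose that the mechanism agrees with $M^\times$ before round $t$. Measure both menus in fractions of the common reserves, and let $D(p)$ be the difference of their utility functions at $p=e^b$. Both utilities lie in $[0,1+p]$ by the reserve constraints. Subtracting the two equations $\Theta_t=2$ gives $AD'=B(pD'-D)$, that is,
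$$\big(p-e^{k(\log p)}\big)D'(p)=D(p)\quad\text{almost everywhere}.$$

For $b>0$ we have $0<b-k(b)\le z_0$, and symmetrically for $b<0$. A nonzero solution on $(1,\infty)$ therefore grows in absolute value at least like $p^{1/(1-e^{-z_0})}$, which is superlinear. A nonzero solution on $(0,1)$ is unbounded as $p\to0$. Both contradict $|D|\le1+p$, so $D=0$. The reports have a positive joint density, and induction on $t$ completes the proof. ∎

**Example: Uniswap v2.** For Laplace noise, $H=\eta$ on $[0,\infty)$, so $|\zeta|=\operatorname{arsinh}\eta$ is constant. The optimal mechanism is then the Uniswap v2 swap rule, applied to infinitesimal slices, with proportional fee $1+\eta-\sqrt{1+\eta^2}$.

Holding the initial reserves guarantees $\log(2Y_0)$, so the pool improves the guarantee by $N\rho$. It need not outperform holding in each individual environment.

## 6 Many assets and general trader distributions

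Log-concavity gave us the fee formula and the description of all optima. The sufficiency of CFMMs holds more generally.

Return to profit maximization, now with $n$ assets and allocations in $[-1,1]^n$. Let $\mu$ be supported in a compact convex set $K$, with $\|v\|_1\le\kappa$ on $K$ for some $\kappa>0$. Let $\mathcal D$ be any nonempty family of densities on $\mathbb R^n$ with uniformly bounded first moments. In an environment, the conditional density of $\hat p_t$ given $\mathcal F_{t-1}$ may now be any member of $\mathcal D$.

**Theorem 6.1.** *In this model, for every $\varepsilon>0$, some CFMM with fees guarantees at least $G-\varepsilon$. For a geometric horizon it can be taken static.*

*Proof.* Redefine
$$\mathcal BW(q)=\inf_{\text{menus}}\ \sup_{D\in\mathcal D}\ \mathbb E_D[W(q+x)-y].$$
Menus form a convex set. So $\mathcal B$ preserves the class of convex functions that are $\kappa$-Lipschitz for $\|\cdot\|_\infty$. It is non-expansive, and $W-\mathcal BW$ is nonnegative and uniformly bounded, by IR and the moment bound. We can therefore define $W_t$ and $\gamma(C)$ as before. Identity (6) and Lemma 3.5 hold with the same proofs.

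Given $M$ with a finite guarantee, take $C$ from Lemma 3.5. Choose a countable subfamily of $\mathcal D$ that is dense in $\mathcal D$ for the norm of $L^1((1+\|p\|_1)\,dp)$. The payments of a menu grow at most linearly, so this subfamily gives the same suprema. At each history, let the environment use the first member that comes within $\varepsilon$ of the supremum for the current menu. Then (6) gives $\Gamma(M)\le\gamma(C)+\varepsilon N$. Hence $G\le\sup_C\gamma(C)$.

Conversely, fix $C$. Partition $\mathbb R^n$ into cubes of radius $\varepsilon/(2\kappa)$. For each curve $W_t$ and each cube, choose a menu within $\varepsilon$ of the infimum at the cube's midpoint.

Keep only the items whose fee, computed at the midpoint, is at least $\varepsilon$. Add the null trade and take the closure. Types whose item was kept retain it. The others choose their lexicographically first best item, which exists and is Borel because allocations are bounded and payments are bounded below. No type's fee falls by more than $\varepsilon$.

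Use this menu throughout the cube. Moving away from the midpoint changes each fee by at most $\varepsilon$, and leaves the fee of the null trade at zero. So all fees are nonnegative. It also changes $W_t-\mathcal BW_t$ by at most $\varepsilon$. Under every $D\in\mathcal D$, the expected fee at $q$ is thus at least $W_t(q)-\mathcal BW_t(q)-4\varepsilon$.

By (6), this CFMM guarantees $\gamma(C)-4\varepsilon N$. Choosing $C$ nearly optimal and rescaling $\varepsilon$ finishes the proof. ∎

## 7 Conclusion and future directions

With a known update rule, the Myersonian approach to liquidity provision produces a bid and an ask. With an unknown update rule and a worst-case objective, it produces a bonding curve and a fee. The no-trade gap of [22] persists, and the shape of the curve reflects the LP's objective and what it knows about the final value.

The results rely on allowing arbitrary dependence between the value and the order flow. An LP who can exclude some forms of dependence may do better by filtering reports, and it would be useful to know how much such knowledge is needed. We have also assumed a monopolist who faces one-time traders and settles each trade immediately. Whether bonding curves remain optimal under competition, or when orders are cleared in batches, is open.

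## References

1. J. Abernethy, Y. Chen, J. W. Vaughan. Efficient market making via convex optimization, and a connection to online learning. *ACM TEAC*, 2013.
2. Y. Amihud, H. Mendelson. Dealership market: Market-making with inventory. *J. Financial Economics*, 1980.
3. G. Angeris, A. Evans, T. Chitra. Replicating market makers. Preprint, 2021.
4. K. Back. Insider trading in continuous time. *Review of Financial Studies*, 1992.
5. K. Back, F. Cocquemas, I. Ekren, A. Lioui. Optimal transport and risk aversion in Kyle's model of informed trading. Preprint, 2020.
6. R. Bell, T. Cover. Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 1980.
7. B. Brooks, S. Du. Optimal auction design with common values: An informationally robust approach. *Econometrica*, 2021.
8. T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.
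9. M. Curry, Z. Fan, D. Parkes. Optimal automated market makers: Differentiable economics and strong duality. arXiv:2402.09129.
10. B. De Meyer. Price dynamics on a stock market with asymmetric information. *Games and Economic Behavior*, 2010.
11. A. Evans, G. Angeris, T. Chitra. Optimal fees for geometric mean market makers. arXiv:2104.00446.
12. K. Fan. Minimax theorems. *PNAS*, 1953.
13. R. Frongillo, M. Papireddygari, B. Waggoner. An axiomatic characterization of CFMMs and equivalence to prediction markets. arXiv:2302.00196.
14. M. Goyal, G. Ramseyer, A. Goel, D. Mazières. Finding the right curve: Optimal design of constant function market makers. arXiv:2212.03340.
15. M. Herdegen, J. Muhle-Karbe, F. Stebegg. Liquidity provision with adverse selection and inventory costs. arXiv:2107.12094.
16. T. Ho, H. Stoll. Optimal dealer pricing under transactions and return uncertainty. *J. Financial Economics*, 1981.
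17. J. Hörner, S. Lovo, T. Tomala. Belief-free price formation. *J. Financial Economics*, 2018.
18. A. Kyle. Continuous auctions and insider trading. *Econometrica*, 1985.
19. J. Long. The numeraire portfolio. *J. Financial Economics*, 1990.
20. H. B. McMahan, J. Abernethy. Minimax optimal algorithms for unconstrained linear optimization. *NeurIPS*, 2013.
21. J. Milionis, C. Moallemi, T. Roughgarden, A. L. Zhang. Automated market making and loss-versus-rebalancing. arXiv:2208.06046.
22. J. Milionis, C. Moallemi, T. Roughgarden. A Myersonian framework for optimal liquidity provision in automated market makers. arXiv:2303.00208.
23. C. Moallemi, D. Robinson. pm-AMM: A uniform AMM for prediction markets. Paradigm, 2024. See also C. Moallemi, D. Robinson, B. Zhu, Uniform-loss automated market making for prediction markets, arXiv:2607.17428.
24. M. Mussa, S. Rosen. Monopoly and product quality. *J. Economic Theory*, 1978.
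25. R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
26. V. Nadkarni, S. Kulkarni, P. Viswanath. Adaptive curves for optimally efficient market making. arXiv:2406.13794.
27. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
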